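\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathsf{L}}

\begin{document}

\title{Sharp Overage Bounds for Status Update Systems with Decreasing Service Hazard Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The overage probability and the average overage measure how often, and by how much, the Age of Information exceeds a threshold $H$. We study their minimum over all disciplines of a single preemptive-resume server with an unlimited buffer. Service times are iid, unknown to the scheduler, and have a continuous, strictly decreasing hazard rate $h$. We analyze one parameter-free rule: among the packets that would reduce the age, serve those with the least attained service. If $xh(x)\le\beta\int_0^xh$ for all $x$, with $\beta<1$, this rule is within a factor $(1-\beta)^{-1/(1-\beta)}$ of optimal for both metrics, for every arrival process and every threshold. For Poisson arrivals of rate $\lambda$, a finite service moment of order above one suffices for a constant factor at each load. Below an explicit critical rate, and in particular in every stable queue, the ratio then tends to one as $H\to\infty$, and the minimum overage probability is asymptotic to $c_\lambda e^{-\lambda H}$ with $c_\lambda$ explicit. At and above the critical rate, under a nondegeneracy condition, the minimum has exact order $H^de^{-\theta H}$, and we determine both $\theta$ and $d$.
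\end{abstract}

\section{Introduction}

Remote monitoring and control work only while the information at the receiver is recent enough. The Age of Information (AoI) \cite{kaul} is the time since the freshest delivered update was generated, and many applications require it to stay below a threshold. In \cite{zou}, Zou, Zhang, Wei and Subramaniam assess this requirement through the overage probability, the average overage and the stale update probability. They evaluate these metrics in three fixed queues and leave open which disciplines minimize them.

For exponential service times, the first two metrics are settled. In \cite{bedewy}, the authors prove that preemptive last generated first served (LGFS) stochastically minimizes the age for every arrival sequence. For new-better-than-used (NBU) service times, they bound the gap to the optimal average age. Neither result covers a strictly decreasing hazard rate, as in the gamma and Weibull laws with shape below one and the Lomax law.

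Other work fixes the discipline or restricts the buffer. Age distributions for given disciplines are derived in \cite{inoue,kesidis}, and the authors of \cite{kesidis} argue that small buffers suffice. In \cite{akar}, a preemption threshold is tuned for a bufferless server. In \cite{li}, optimality equations characterize the best preemption rule for the mean and the tail of the age, when the server holds one packet and cancels those it preempts. In \cite{cao}, the capacity of a first come first served queue is optimized for a given threshold.

In this paper, we bound the ratio between the overage of a concrete discipline and the minimum over all disciplines, at the same threshold. Overage is often exponentially small, so a guarantee on the average age, or even on the decay rate, does not control this ratio. The corresponding question for packet delay is studied in \cite{yu,harlev}. For strictly decreasing hazard rates, our contributions are as follows.

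(a) For arbitrary arrivals, we extend the theorem of \cite{bedewy}, up to an explicit factor, to laws with $xh(x)\le\beta\int_0^xh$ and $\beta<1$ (Theorem~\ref{t:all}). For the Weibull law of shape $1/2$ the factor is $4$. Theorem~\ref{t:rate} gives a constant factor for further heavy-tailed laws when the number of arrivals per unit time is bounded.

(b) For Poisson arrivals and a finite service moment of order above one, an explicit series gives the minimum overage probability up to a constant factor, uniformly in the threshold (Theorem~\ref{t:order}).

(c) In the same setting, we find the exact asymptotics of the minimum below a critical rate, which lies in the overloaded region. At and above that rate, we find its exact order under a nondegeneracy condition (Theorem~\ref{t:asym}).

One discipline attains all these bounds. It applies least attained service (LAS) to the packets that can still reduce the age. LAS is classically optimal for the queue length under a decreasing hazard rate \cite{righter}. Dividing time among independent attempts to obtain a first success goes back to \cite{luby}, and the allocation behind our lower bound has the form known from energy harvesting \cite{yang}. We evaluate that bound with the theorem on convex minorants of \cite{pitman,gm}. The main new step is to bound the loss caused by packets that would reduce the age but are too old to meet the threshold.

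\section{System Model}

Packets are generated at distinct times in $[0,\infty)$, finitely many in each bounded interval. Their service requirements are iid copies of $S>0$, independent of the generation times, with $\bar F(x)=\PP\{S>x\}$. A server of unit speed has an unlimited buffer. A packet is delivered when its attained service reaches its requirement, which is drawn only once.

A discipline may share the server, idle, preempt and resume at no cost, discard packets, and randomize. It may know $\bar F$, the threshold $H$, and all generation times in advance. It learns about a requirement only by seeing whether the packet has been delivered.

Except in Section~\ref{s:nbu}, we assume throughout that
\[
\bar F(x)=e^{-\Lambda(x)},\qquad \Lambda(x)=\int_0^xh(y)\,dy<\infty,
\]
where $h$ is continuous and strictly decreasing on $(0,\infty)$ and $\Lambda(\infty)=\infty$. Then $xh(x)<\Lambda(x)$ for $x>0$, and $\Lambda(S)$ is exponential with mean one.

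\subsection{Metrics}

The age $\Delta(t)$ is $t$ minus the generation time of the freshest packet delivered by $t$. Before the first delivery, $\Delta(t)=t$. The overage probability and the average overage of a discipline $\pi$ are
\begin{align*}
P_o^\pi(H)&=\limsup_{T\to\infty}\frac1T\int_0^T\PP^\pi\{\Delta(t)>H\}\,dt,\\
O^\pi(H)&=\limsup_{T\to\infty}\frac1T\int_0^T\E^\pi(\Delta(t)-H)^+\,dt.
\end{align*}
Their infima over $\pi$, taken separately for each $H$, are $P_o^*(H)$ and $O^*(H)$. Note that for $t>H$,
\begin{equation}\label{e:int}
\E(\Delta(t)-H)^+=\int_H^t\PP\{\Delta(t)>y\}\,dy.
\end{equation}
The stale update probability $P_s(H)$ is the long-run fraction of packets that are not delivered within time $H$.

\subsection{The Discipline $\LL$}

A packet is \emph{informative} if neither it nor any later packet has been delivered. The discipline $\LL$ shares the server equally among the informative packets with the least attained service. It uses no knowledge of $\bar F$, $H$, or future arrivals. We say that a packet is served \emph{at level} $y$ when it is served while its attained service is $y$.

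\section{G/GI/1 Queue}

In this section the generation times are an arbitrary fixed sequence. The bounds extend to random arrivals by conditioning.

\subsection{Overage Probability in One Window}

Fix $t>H$ and put $s=t-H$. Call a packet \emph{new} if it is generated in the window $[s,t]$, and \emph{old} if it is generated before $s$. Then $\Delta(t)>H$ exactly when no new packet is delivered by $t$.

Consider the run of a discipline in which all new requirements are replaced by $\infty$. Let $x_i$ be the attained service of new packet $i$ at time $t$ in this run. The true run agrees with it until a new packet is delivered. Hence $\Delta(t)>H$ exactly when every new requirement exceeds its $x_i$, and
\begin{equation}\label{e:prod}
\PP\{\Delta(t)>H\}=\E\prod_i\bar F(x_i).
\end{equation}
The expectation is over the old requirements and the randomization.

Let $N(v)$ count the packets generated in $[s,s+v)$, and define
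\[
A(y)=\min_{0\le v\le H}\{yN(v)+H-v\}.
\]
The function $A$ is concave, nondecreasing, piecewise linear and eventually constant, with $A(0)=0$ and $A\le H$. Put $a(y)=\sum_i\min(x_i,y)$. Packets generated before $s+v$ contribute at most $yN(v)$ to $a(y)$, and the others at most $H-v$. Thus $a\le A$.

For $\Phi(x)=\int_0^x\varphi$, where $\varphi$ is nonincreasing and $0<\varphi\le h$, define
\[
V_\Phi=\int_0^\infty\varphi(y)\,dA(y),\qquad V=V_\Lambda .
\]

\begin{lemma}\label{l:low}
Every discipline has $\PP\{\Delta(t)>H\}\ge e^{-V}$.
\end{lemma}
\begin{IEEEproof}
Write $\{y:h(y)>c\}=(0,y_c)$ with $y_c\in[0,\infty]$. Then
\[
\sum_i\Lambda(x_i)=\int_0^\infty a(y_c)\,dc\le\int_0^\infty A(y_c)\,dc=V.
\]
Now use \eqref{e:prod}.
\end{IEEEproof}

From here on, the $x_i$ refer to $\LL$. Let $Y=\max_ix_i$, with $Y=0$ if there is no new packet. Let $w(y)$ be the work done on old packets during the window at levels below $y$. Define the loss
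\[
D_\Phi=V_\Phi-\sum_i\Phi(x_i),\qquad D=D_\Lambda .
\]
By \eqref{e:prod},
\begin{equation}\label{e:loss}
\PP^\LL\{\Delta(t)>H\}=e^{-V}\,\E e^{D}.
\end{equation}

\begin{lemma}\label{l:str}
We have $D_\Phi\ge0$. If $D_\Phi>0$, then $Y>0$ and
\begin{align}
D_\Phi&\le\varphi(Y)\,(H-A(Y)),\label{e:D}\\
H-A(Y)&=w(y)\quad\text{for every }y>Y.\label{e:w}
\end{align}
If at some time in the window there is no informative packet, or if no old packet is informative at $s$, then $D_\Phi=0$.
\end{lemma}
\begin{IEEEproof}
Call a time \emph{$y$-clear} if every informative packet generated strictly before it has attained service at least $y$. An increasing limit of $y$-clear times is $y$-clear.

Suppose that the window contains a $y$-clear time, and let $s+v$ be the last one. The $N(v)$ earlier new packets have all reached $y$, since new packets stay informative in this run. After $s+v$, the server works without pause at levels below $y$, on packets generated from $s+v$ on. Hence $a(y)=yN(v)+H-v$, which gives $a(y)=A(y)$. This also proves the last assertion.

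If the window contains no $y$-clear time, the server works at levels below $y$ throughout. In that case $Y\le y$ and $\sum_ix_i+w(y)=H$.

It follows that $a=A$ on $[0,Y)$, and by continuity on $[0,Y]$. Beyond $Y$, we have $a=\sum_ix_i=A(Y)$. Therefore $D_\Phi=\int_Y^\infty\varphi\,dA\ge0$.

Suppose $D_\Phi>0$. Then a new packet is generated before $t$, so $Y>0$, and \eqref{e:D} follows from $A\le H$. By concavity, $A(y)>A(Y)=a(y)$ for every $y>Y$. No time in the window is $y$-clear for such $y$, which gives \eqref{e:w}.
\end{IEEEproof}

In particular, $e^{-V}$ is the exact minimum for given $t$ and $H$. It is attained by discarding all old packets at $s$ and then using $\LL$.

We need two bounds on $w$. Number the old packets from the newest to the oldest, and let $S_1,S_2,\dots$ be their requirements, extended to an infinite iid sequence. Put $M_j=\min(S_1,\dots,S_j)$. Suppose that old packet $j$ is served at level $x$ after $s$. Then packets $1,\dots,j$ are all undelivered and have attained service at least $x$, so $x<M_j$. Thus
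\begin{equation}\label{e:W}
w(y)\le W(y):=\sum_{j\ge1}\min(y,M_j).
\end{equation}
Next, let $N^-(\tau)$ count the packets generated in $[s-\tau,s)$. If $s-\tau$ is the last $\delta$-clear time up to $s$, the work remaining below level $\delta$ at time $s$ is at most $\delta N^-(\tau)-\tau$. Hence
\begin{equation}\label{e:Q}
w(\delta)\le Q_\delta:=\sup_{\tau\ge0}\{\delta N^-(\tau)-\tau\}.
\end{equation}

\subsection{Unrestricted Arrivals}

\begin{theorem}\label{t:all}
Suppose that $xh(x)\le\beta\Lambda(x)$ for all $x>0$, where $0<\beta<1$. Put $C_\beta=(1-\beta)^{-1/(1-\beta)}$. For every arrival sequence, every discipline $\pi$, and all $t,H>0$,
\begin{equation}\label{e:main}
\PP^\LL\{\Delta(t)>H\}\le C_\beta\,\PP^\pi\{\Delta(t)>H\}.
\end{equation}
Consequently $P_o^\LL(H)\le C_\beta P_o^*(H)$ and $O^\LL(H)\le C_\beta O^*(H)$. For $\Lambda(x)=x^\beta$, the constant in \eqref{e:main} cannot be reduced.
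\end{theorem}

The hypothesis holds for Weibull laws with shape at most $\beta$. It also holds for the Burr laws $\bar F(x)=(1+x^\beta)^{-c}$, $c>0$, which have power tails.

\begin{IEEEproof}
We first bound $h(y)W(y)$ for a fixed $y$. Put $\zeta=\Lambda(y)$ and $\psi(z)=\beta\zeta\min(1,z/\zeta)^{1/\beta}$. By hypothesis, $\Lambda(x)/x^\beta$ is nonincreasing, so $x/y\le(\Lambda(x)/\zeta)^{1/\beta}$ for $x\le y$. Together with $yh(y)\le\beta\zeta$, this gives
\begin{equation}\label{e:psi}
h(y)\min(y,x)\le\psi(\Lambda(x)),\qquad x>0.
\end{equation}

Take a unit Poisson process on $(0,\infty)^2$. Let $m(\tau)$ be the least height of its points with abscissa at most $\tau$. The sequence $(\Lambda(M_j))$ has the law of $(m(j))$, and we identify the two. Since $\psi(m(\tau))$ is nonincreasing,
\[
h(y)W(y)\le\sum_{j\ge1}\psi(m(j))\le Z:=\int_0^\infty\psi(m(\tau))\,d\tau.
\]
The values taken by $m$ form a Poisson process with intensity $dz/z$. Given these values, their holding times are independent, and that of $z$ is exponential with rate $z$ \cite[Sec.~4.3]{resnick}. For $c<1/\beta$, the exponential formula for Poisson processes gives
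\begin{align*}
\log\E e^{cZ}&=\int_0^\infty\frac{c\psi(z)}{z-c\psi(z)}\,\frac{dz}{z}\\
&=-\frac{\beta}{1-\beta}\log(1-c\beta)-\log(1-c\beta).
\end{align*}
The two terms come from $z<\zeta$ and $z>\zeta$. Thus $Z$ is gamma distributed with shape $1/(1-\beta)$ and scale $\beta$, whatever the value of $y$, and $\E e^Z=C_\beta$.

We now pass to the random level $Y$. The function $f(y)=h(y)(H-A(y))$ is deterministic, continuous and nonincreasing. It tends to zero, because $h(y)=O(y^{\beta-1})$ as $y\to\infty$. Fix $z>0$ with $\PP\{D>z\}>0$. By \eqref{e:D}, $f$ exceeds $z$ somewhere, so there is a deterministic $y$ with $f(y)=z$. On the event $D>z$ we have $f(Y)>z$, and hence $Y<y$. Then \eqref{e:w} and \eqref{e:W} give
\[
h(y)W(y)\ge h(y)(H-A(Y))\ge f(y)=z.
\]
Therefore $\PP\{D>z\}\le\PP\{Z\ge z\}$ for all $z>0$, and $\E e^D\le C_\beta$. Now \eqref{e:main} follows from \eqref{e:loss} and Lemma~\ref{l:low}. For $t\le H$, both of its sides vanish. Averaging over $t$ and using \eqref{e:int} gives the bounds for the two metrics.

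For sharpness, let $\Lambda(x)=x^\beta$ and $H=ny$. Generate a burst of $n$ new packets at $s$ and a burst of $n'$ old packets just before $s$. In the limit where both bursts shrink to the point $s$, we have $V=n\Lambda(y)$, and all informative packets share one level. Hence
\[
n(y-Y)=\sum_{j\le n'}\min(Y,M_j),\qquad D\ge h(y)\,n(y-Y).
\]
Let $n\to\infty$, so that $Y\to y$, and then let $n'\to\infty$. By Fatou's lemma, the best constant in \eqref{e:main} is at least $\E e^{h(y)W(y)}$. Here \eqref{e:psi} is an equality, so
\[
h(y)W(y)\ge\int_1^\infty\psi(m(\tau))\,d\tau\ge Z-\beta y^\beta.
\]
Letting $y\downarrow0$ completes the proof.
\end{IEEEproof}

The hypothesis of Theorem~\ref{t:all} forces $h(0+)=\infty$. Without this property, no discipline has a guarantee of the form \eqref{e:main}.

\begin{proposition}\label{p:no}
If $h_0=h(0+)<\infty$, no discipline satisfies $\PP\{\Delta(t)>H\}\le Ce^{-V}$ with one constant $C$ for all arrival sequences and all $t>H$.
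\end{proposition}
\begin{IEEEproof}
Suppose that one does, and fix $c>0$ with $Ce^{2-c}\le1/2$. Use the two bursts above. We omit errors that vanish as they shrink to $s$. Choose $H$ so that $V=n\Lambda(H/n)=h_0H-c$. Then $H/n\to0$ as $n\to\infty$. Take $n'$ so large that the slightly longer window containing both bursts has a value of $V$ at least $h_0H-1$.

In the run where no packet completes, let $Z_o$ and $Z_n$ be the sums of $\Lambda$ over the attained services of the old and the new packets. The old packets use time at least $Z_o/h_0$, so by concavity
\[
Z_o+Z_n\le V+Z_o\,(1-h(H/n)/h_0).
\]
Fix $z>0$. For large $n$, $Z_o\le z$ implies $Z_o+Z_n\le V+1$. The guarantee for the longer window then gives $\PP\{Z_o\le z\}\le Ce^{2-c}\le1/2$.

The total completion rate never exceeds $h_0$. Hence the probability that an old packet is the only one delivered by $t$ is at least $e^{-h_0H}\E Z_o\ge\frac12ze^{-c}e^{-V}$. On that event $\Delta(t)>H$. Since $z$ is arbitrary, this is a contradiction.
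\end{IEEEproof}

\subsection{Arrivals with Bounded Rate}

The next lemma isolates the effect of bursts. We write $N=N(H)$.

\begin{lemma}\label{l:gen}
Suppose that $\limsup_{x\to\infty}x\varphi(x)/\Lambda(x)<1$, and let $0<\epsilon\le\delta$. There is $R\ge0$ with $\E e^R<\infty$ such that
\[
\delta N+Q_\delta<H\quad\Longrightarrow\quad D_\Phi\le h(\delta)Q_\epsilon+R.
\]
Here $R$ is a function of $(S_j)$ determined by $\Lambda$, $\Phi$ and $\epsilon$.
\end{lemma}
\begin{IEEEproof}
The function $xh(x)/\Lambda(x)$ is continuous and less than one. Hence $\gamma=\sup_{x\ge\epsilon}x\varphi(x)/\Lambda(x)<1$. Define
\[
R=\gamma\sum_{j:M_j>\epsilon}\Lambda(M_j).
\]
Let $D_\Phi>0$. If $Y<\delta$, then \eqref{e:w} and \eqref{e:Q} give $H\le\delta N+Q_\delta$. So we may assume $Y\ge\delta$. Use \eqref{e:Q} below level $\epsilon$ and the argument for \eqref{e:W} above it. This gives
\begin{equation}\label{e:split}
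w(y)\le Q_\epsilon+\sum_{j:M_j>\epsilon}\min(y,M_j).
\end{equation}
For each term, $x=\min(Y,M_j)\ge\epsilon$ satisfies $\varphi(Y)x\le\varphi(x)x\le\gamma\Lambda(M_j)$. Letting $y\downarrow Y$ in \eqref{e:w} and using \eqref{e:D} proves the implication.

To bound $\E e^R$, put $z_k=\Lambda(\epsilon)\gamma^{-k/2}$ for $k\ge0$. Let $n_k$ count the indices $j$ with $\Lambda(M_j)\in(z_k,z_{k+1}]$. Then $R\le\sqrt\gamma\sum_kn_kz_k$. As $M_j$ is nonincreasing, the vector $(n_k)$ determines which indices belong to each interval. Since $S_j\ge M_j$, a given vector has probability at most $\prod_ke^{-n_kz_k}$. Summing over vectors gives
\[
\E e^R\le\prod_{k\ge0}\bigl(1-e^{-(1-\sqrt\gamma)z_k}\bigr)^{-1}<\infty.
\]
\end{IEEEproof}

\begin{theorem}\label{t:rate}
Suppose that $\limsup_{x\to\infty}xh(x)/\Lambda(x)<1$, and that every interval of unit length contains at most $K$ generation times. Then the three inequalities of Theorem~\ref{t:all} hold with a constant that depends only on $\bar F$ and $K$.
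\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{l:gen} with $\Phi=\Lambda$ and $\epsilon=\delta=1/(2K)$. Then $Q_\delta\le1/2$ and $\delta N\le(H+1)/2$. For $H>2$, we obtain $\E e^D\le e^{h(\delta)/2}\E e^R$. For $H\le2$, we have $D\le V\le3K\Lambda(2)$. Now use \eqref{e:loss} and Lemma~\ref{l:low}.
\end{IEEEproof}

This covers, for example, Lomax service times with any pattern of arrivals on a slotted time axis.

\section{M/GI/1 Queue}

In this section arrivals are Poisson with rate $\lambda$, and $\E S^p<\infty$ for some $p>1$. The load $\rho=\lambda\E S$ is arbitrary.

\subsection{Overage Probability}

Define
\begin{align}
k_\Phi(\ell)&=\sum_{n\ge1}\frac{(\lambda\ell)^n}{n!}e^{-n\Phi(\ell/n)},\quad
\mu_\Phi(d\ell)=k_\Phi(\ell)\frac{d\ell}{\ell},\nonumber\\
G_\Phi(H)&=\sum_{j\ge0}\frac{\mu_\Phi^{*j}[0,H]}{j!},\quad
U_\Phi(H)=e^{-\lambda H}G_\Phi(H).\label{e:U}
\end{align}
Here $*$ denotes convolution, and the term with $j=0$ equals one. We drop the subscript when $\Phi=\Lambda$.

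\begin{theorem}\label{t:order}
There is a finite $C$, depending only on $\bar F$ and $\lambda$, such that for all $H>0$,
\[
U(H)\le P_o^*(H)\le P_o^\LL(H)\le C\,U(H).
\]
\end{theorem}

To describe large thresholds, put
\[
\lambda_c=\frac{1}{e\max_xx\bar F(x)},\qquad
\chi(x)=\frac{\log(e\lambda x\bar F(x))}{x}.
\]
A maximizer $x_0$ of $x\bar F(x)$ has $h(x_0)=1/x_0$. Strict concavity of $\Lambda$ gives $\bar F(x)>\bar F(x_0)e^{1-x/x_0}$ for $x\ne x_0$. Integrating yields $\lambda_c\E S>1$. Thus $\lambda<\lambda_c$ whenever $\rho\le1$.

\begin{theorem}\label{t:asym}
(a) If $\lambda<\lambda_c$, then as $H\to\infty$,
\[
P_o^*(H)\sim P_o^\LL(H)\sim c_\lambda e^{-\lambda H},
\]
where
\begin{equation}\label{e:c}
\log c_\lambda=\int_0^\infty\sum_{n\ge1}\frac{n^n}{n!}\bigl(\lambda x\bar F(x)\bigr)^n\,\frac{dx}{x}<\infty.
\end{equation}

(b) Let $\lambda\ge\lambda_c$. Suppose that $\chi$ has a unique maximizer $x_*$, that $h$ is twice continuously differentiable near $x_*$, and that $1+x_*^2h'(x_*)>0$. Put
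\[
\theta=\lambda-\chi(x_*)>0,\qquad \kappa=\bigl(1+x_*^2h'(x_*)\bigr)^{-1/2}.
\]
Then $P_o^*(H)$ and $P_o^\LL(H)$ are both $\Theta(H^de^{-\theta H})$, where $d=\kappa$ if $\lambda=\lambda_c$ and $d=\kappa-1$ if $\lambda>\lambda_c$.
\end{theorem}

We begin by averaging the bound of Lemma~\ref{l:low}.

\begin{lemma}\label{l:U}
We have $\E e^{-V_\Phi}=U_\Phi(H)$, and
\begin{equation}\label{e:volt}
H\,G_\Phi(H)=\int_0^H(1+k_\Phi(\ell))\,G_\Phi(H-\ell)\,d\ell.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Replacing $N(\cdot)$ by its greatest convex minorant on $[0,H]$ does not change $A$. If the linear pieces of the minorant have lengths $\ell_j$ and heights $n_j$, then $A(y)=\sum_j\min(yn_j,\ell_j)$. Hence
\[
V_\Phi=\sum_jn_j\Phi(\ell_j/n_j),
\]
where a piece of height zero contributes zero. This sum is unchanged when a piece is subdivided.

We use the following theorem of \cite{gm}, which extends \cite{pitman} to every L\'evy process. Let $\ell_1$ be uniform on $[0,H]$, let $\ell_2$ be uniform on $[0,H-\ell_1]$, and so on. Given the lengths, draw independent increments of the process over these lengths. The resulting segments, arranged by increasing slope, have the law of the convex minorant on $[0,H]$.

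In our case the height of a segment of length $\ell$ is Poisson with mean $\lambda\ell$. The segment therefore contributes a factor $e^{-\lambda\ell}(1+k_\Phi(\ell))$ to the conditional mean of $e^{-V_\Phi}$. Conditioning on $\ell_1$ shows that $g(H)=e^{\lambda H}\E e^{-V_\Phi}$ satisfies \eqref{e:volt}. In particular, $g$ is continuous.

Since $g(H)\le e^{\lambda H}$ and $k_\Phi(\ell)\le e^{\lambda\ell}-1$, we may take Laplace transforms at $q>\lambda$. We obtain $-\hat g'=(1/q+\hat k_\Phi)\hat g$. Also $q\hat g(q)\to1$ as $q\to\infty$. Therefore $q\hat g(q)=\exp\hat\mu_\Phi(q)$, and inversion gives $g=G_\Phi$.
\end{IEEEproof}

Substituting $\ell=nx$ in the $n$th term of $k_\Phi$ shows that this term contributes to $\mu_\Phi$ the mass
\begin{equation}\label{e:mass}
\int_0^\infty\frac{n^n}{n!}\bigl(\lambda xe^{-\Phi(x)}\bigr)^n\,\frac{dx}{x}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{t:order}]
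The lower bound follows from Lemmas~\ref{l:low} and~\ref{l:U}.

For the upper bound, we reduce the hazard rate at high levels so that Lemma~\ref{l:gen} applies. Fix $\alpha\in(1/p,1)$. Since $\bar F(x)=O(x^{-p})$, the function $\bar F^\alpha$ is integrable, and there is $b$ with
\begin{equation}\label{e:b}
e\lambda x\bar F(x)^\alpha\le1/2\qquad(x\ge b).
\end{equation}
Let $\varphi=h$ on $(0,b]$ and $\varphi=\alpha h$ on $(b,\infty)$. Then $\alpha\Lambda\le\Phi\le\Lambda$, and $\Phi=\Lambda$ on $[0,b]$. The measure $\mu_\Phi-\mu$ is nonnegative. By \eqref{e:mass}, \eqref{e:b} and $n^n/n!\le e^n$, its mass is at most
\[
m_b=2e\lambda\int_b^\infty\bar F(x)^\alpha\,dx<\infty.
\]
By \eqref{e:U}, $G_\Phi$ is the convolution of the nondecreasing function $G$ with the measure $\sum_j(\mu_\Phi-\mu)^{*j}/j!$. Hence
\begin{equation}\label{e:cmp}
U_\Phi(H)\le e^{m_b}U(H).
\end{equation}

In the definition of $Q_\delta$, extend the Poisson process to negative times. This only increases $Q_\delta$, and makes its law independent of $s$. If $\lambda(e^{\sigma\delta}-1)\le\sigma$ with $\sigma>0$, then $e^{\sigma(\delta N^-(\tau)-\tau)}$ is a supermartingale, so $\PP\{Q_\delta>z\}\le e^{-\sigma z}$. For any given $\sigma$, this condition holds when $\delta$ is small.

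Choose $\delta$ with $\E e^{3\lambda Q_\delta}<\infty$ and $e^{3\lambda\delta}\le2$. By Markov's inequality, the event $B=\{\delta N+Q_\delta\ge H\}$ has probability at most $C_1e^{-2\lambda H}$, where $C_1=\E e^{3\lambda Q_\delta}$. Then choose $\epsilon\le\delta$ with $\E e^{h(\delta)Q_\epsilon}<\infty$, and put
\[
\Xi=\exp(h(\delta)Q_\epsilon+R).
\]
The variables $Q_\epsilon$ and $R$ are independent, so $\E\Xi<\infty$. Moreover, $\Xi$ is independent of the new arrivals, and its law depends on neither $t$ nor $H$. Lemma~\ref{l:gen} and $\Phi\le\Lambda$ give
\begin{equation}\label{e:dom}
\prod_i\bar F(x_i)\le\mathbf 1_B+\Xi\,e^{-V_\Phi}.
\end{equation}
Take expectations, and use \eqref{e:cmp} and $U(H)\ge e^{-\lambda H}$. For all $t$,
\[
\PP^\LL\{\Delta(t)>H\}\le(C_1+e^{m_b}\E\Xi)\,U(H).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:asym}]
(a) Here $e\lambda x\bar F(x)\le\lambda/\lambda_c<1$. The integral in \eqref{e:c} is therefore at most $e\rho/(1-\lambda/\lambda_c)$. By \eqref{e:mass}, it is the total mass of $\mu$. Hence $G(H)\uparrow c_\lambda$, which gives the lower bound. By \eqref{e:cmp}, $G_\Phi$ also has a finite limit.

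By \eqref{e:split}, the total work on old packets in the window is at most
\[
J=Q_\epsilon+\sum_{j:M_j>\epsilon}M_j,
\]
which is almost surely finite. Fix $\tau<H$. If $J<\tau$ and no packet is generated in $[s,s+\tau]$, then at some time in that interval there is no informative packet. Lemma~\ref{l:str} then gives $D=0$. In the other cases we use \eqref{e:dom}, noting that
\[
\E[e^{-V_\Phi};N(\tau)=0]=e^{-\lambda\tau}U_\Phi(H-\tau).
\]
Uniformly in $t$, we obtain
\begin{align*}
e^{\lambda H}\PP^\LL\{\Delta(t)>H\}\le{}&G(H)+C_1e^{-\lambda H}\\
&+\E[\Xi;J\ge\tau]\,G_\Phi(H)\\
&+\E\Xi\,\bigl(G_\Phi(H)-G_\Phi(H-\tau)\bigr).
\end{align*}
Let $H\to\infty$ and then $\tau\to\infty$. The right side tends to $c_\lambda$.

(b) Put $\omega=\chi(x_*)$. Then $\omega=0$ if $\lambda=\lambda_c$, and $\omega>0$ otherwise. Also $\omega<\lambda$, because $\log(e\lambda x)\le\lambda x$. Appendix~A shows that $\xi(\ell)=e^{-\omega\ell}k(\ell)-\kappa$ satisfies
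\begin{equation}\label{e:xi}
\xi(\ell)\to0,\qquad\int_1^\infty|\xi(\ell)|\,\frac{d\ell}{\ell}<\infty.
\end{equation}
Hence $\hat\mu(q+\omega)-\kappa\log(1/q)$ has a finite limit as $q\downarrow0$. By \eqref{e:U}, the function $\tilde U(H)=e^{\theta H}U(H)$ has Laplace transform
\[
\frac{\exp\hat\mu(q+\omega)}{q+\omega}\sim c\,q^{-(d+1)}\qquad(q\downarrow0)
\]
for some $c>0$. Karamata's Tauberian theorem \cite[Sec.~XIII.5]{feller} gives
\[
I(H):=\int_0^H\tilde U(y)\,dy\sim\frac{c\,H^{d+1}}{\Gamma(d+2)}.
\]
Equation \eqref{e:volt} becomes
\[
H\tilde U(H)=\int_0^He^{-\omega\ell}(1+k(\ell))\,\tilde U(H-\ell)\,d\ell.
\]
The kernel is bounded and tends to $d+1$. For each fixed $\tau$, we have $I(H)-I(H-\tau)=o(I(H))$. Thus $H\tilde U(H)\sim(d+1)I(H)$, that is,
\[
U(H)\sim\frac{c}{\Gamma(d+1)}H^de^{-\theta H}.
\]
Theorem~\ref{t:order} completes the proof.
\end{IEEEproof}

\subsection{Average Overage}

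The bounds just proved hold uniformly in $t>H$. Integrating them in \eqref{e:int} gives the following.

\begin{corollary}
With the constant $C$ from the proof of Theorem~\ref{t:order},
\[
\int_H^\infty U(y)\,dy\le O^*(H)\le O^\LL(H)\le C\int_H^\infty U(y)\,dy.
\]
If $\lambda<\lambda_c$, then $O^*(H)\sim O^\LL(H)\sim(c_\lambda/\lambda)e^{-\lambda H}$. Under the hypotheses of Theorem~\ref{t:asym}(b), both are $\Theta(H^de^{-\theta H})$.
\end{corollary}

\subsection{Stale Update Probability}

When no packet is informative, $\LL$ can serve the remaining packets in any order without changing the age. It is then work conserving and drops nothing. For $\rho<1$, let $T_b$ be the length of a busy period and $N_b$ the number of its packets, so that $\E N_b<\infty$. Each packet is delivered within its busy period. Hence
\[
P_s(H)\le\E[N_b;T_b>H]/\E N_b\longrightarrow0 .
\]
In a stable queue, asymptotically minimal overage therefore does not require the floor on $P_s$ that \cite{zou} finds for limited buffers.

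\section{M/GI/1/$2^*$ Queue}\label{s:nbu}

For comparison, we treat NBU service times, which satisfy $\bar F(x+y)\le\bar F(x)\bar F(y)$. Here one of the queues in \cite{zou} suffices. The M/GI/1/$2^*$ queue never preempts and keeps only the newest waiting packet.

\begin{proposition}\label{p:nbu}
Let arrivals be Poisson, let $S$ be NBU, and let $\E e^{\lambda S}<\infty$. Then $P_o^*(H)\sim\E[e^{\lambda S}]e^{-\lambda H}$ and $O^*(H)\sim P_o^*(H)/\lambda$. The M/GI/1/$2^*$ queue attains both asymptotics.
\end{proposition}
\begin{IEEEproof}
Let $s+X$ be the first generation time after $s$. Under any discipline, the NBU property gives $\prod_i\bar F(x_i)\ge\bar F((H-X)^+)$ in \eqref{e:prod}. Hence
\[
\PP\{\Delta(t)>H\}\ge\PP\{X+S>H\}=e^{-\lambda H}\E e^{\lambda\min(S,H)}.
\]
In the M/GI/1/$2^*$ queue, the work $W_0$ present at $s$ is stochastically at most $S'+S''$, a sum of two independent service times. A new packet starts service by time $s+\max(X,W_0)$. Thus $\PP\{\Delta(t)>H\}$ exceeds the lower bound by at most $\PP\{S+S'+S''>H\}=o(e^{-\lambda H})$. For the average overage, use \eqref{e:int}.
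\end{IEEEproof}

Together, Theorem~\ref{t:asym} and Proposition~\ref{p:nbu} cover the whole gamma family used in \cite{zou} when $\rho<1$. The discipline $\LL$ is asymptotically optimal for shape below one, and M/GI/1/$2^*$ for shape at least one.

\section{Numerical Results}

We compare $\LL$ with preemptive LGFS under Poisson arrivals. Under LGFS, each $x_i$ in \eqref{e:prod} is the time to the next arrival or to $t$. Therefore
\[
P_o^{\rm LGFS}(H)=e^{-\lambda H}\sum_{j\ge0}\nu^{*j}[0,H],\qquad\nu(dx)=\lambda\bar F(x)\,dx.
\]
For $\rho<1$, the sum tends to $1/(1-\rho)$. By the renewal theorem, it grows linearly for $\rho=1$ if $\E S^2<\infty$. For $\rho>1$, it has order $e^{\omega'H}$, where $\hat\nu(\omega')=1$.

Table~\ref{tab} evaluates the formulas for $\bar F(x)=e^{-\sqrt x}$, using Appendix~B. For this law, Theorem~\ref{t:all} keeps $\LL$ within a factor $4$ of optimal at every load and threshold. The asymptotic ratio of LGFS to the optimum diverges as $\rho\uparrow1$. In the last two rows, LGFS is worse by a factor exponential in $H$.

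\begin{table}[t]
\centering
\caption{Overage probability as $H\to\infty$ for $\bar F(x)=e^{-\sqrt x}$. The last two rows give orders. Decimals are rounded.}\label{tab}
\begin{tabular}{c|c|c}
$\rho$ & Optimum and $\LL$ & Preemptive LGFS\\\hline
$0.5$ & $1.87\,e^{-\lambda H}$ & $2\,e^{-\lambda H}$\\
$0.9$ & $4.43\,e^{-\lambda H}$ & $10\,e^{-\lambda H}$\\
$1$ & $6.23\,e^{-\lambda H}$ & $(H/6)\,e^{-\lambda H}$\\
$e/2$ (critical) & $H^{\sqrt2}e^{-0.68H}$ & $e^{-0.61H}$\\
$2\sqrt e$ & $H^{2/\sqrt3-1}e^{-1.15H}$ & $e^{-1.02H}$
\end{tabular}
\end{table}

A non-preemptive queue is in overage whenever its current service has lasted longer than $H$. If it delivers packets at rate $\lambda_d>0$, then $P_o(H)\ge\lambda_d\E(S-H)^+$. For this law, the overage probabilities of M/GI/1/1 and M/GI/1/$2^*$ therefore decay more slowly than any exponential.

\section{Conclusion}

For strictly decreasing hazard rates, we compared least attained service among informative packets with all other disciplines. Under the hypotheses of Theorems~\ref{t:all}, \ref{t:rate} or~\ref{t:order}, it minimizes both overage metrics up to a constant factor at all thresholds at once. With Poisson arrivals below $\lambda_c$ and a finite service moment of order above one, the factor tends to one. We have not determined the leading constant of the optimum for $\lambda\ge\lambda_c$, nor whether another discipline improves on $C_\beta$. Laws that are neither NBU nor of decreasing hazard rate, such as the lognormal law, are not covered.

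\appendix

\subsection{Proof of \eqref{e:xi}}

Put $f(r)=\chi(1/r)=r[1+\log(\lambda/r)-\Lambda(1/r)]$ and $r_*=1/x_*$. Then
\[
k(\ell)=\sum_{n\ge1}\frac{n^ne^{-n}}{n!}\,e^{\ell f(n/\ell)},\qquad f''(r_*)=-\frac1{\kappa^2r_*}.
\]
Take $b$ from \eqref{e:b}. Since $\omega\ge0$, we have $r_*>1/b$. For large $\ell$, we split $e^{-\omega\ell}k(\ell)$ into three parts.

First, let $|n/\ell-r_*|\le\ell^{-2/5}$. By Stirling's formula and Taylor's theorem, the $n$th term is
\[
\frac{1+O(\ell^{-1/5})}{\sqrt{2\pi r_*\ell}}\exp\Bigl(-\frac{(n-r_*\ell)^2}{2\kappa^2r_*\ell}\Bigr).
\]
These terms sum to $\kappa+O(\ell^{-1/5})$.

Second, consider the other terms with $n/\ell\ge1/b$. The maximum of $f$ is unique and nondegenerate, and $f(r)/r\to-\infty$ as $r\to\infty$. So there is $c'>0$ such that, for all $r\ge1/b$,
\[
f(r)\le\omega-c'\min\{(r-r_*)^2,|r-r_*|\}.
\]
These terms sum to $O(\ell e^{-c'\ell^{1/5}})$.

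Third, let $n/\ell<1/b$. The $n$th term is at most $(e\lambda x\bar F(x))^n\le2^{-n}$, where $x=\ell/n$. For fixed $n$ it tends to zero, so the sum tends to zero by dominated convergence. By the substitution in \eqref{e:mass}, its integral against $d\ell/\ell$ is at most $m_b$. This proves \eqref{e:xi}.

\subsection{Closed Form Expressions for Weibull Service}

For $\Lambda(x)=x^\beta$, termwise integration in \eqref{e:c} gives
\[
\log c_\lambda=\sum_{n\ge1}\frac{\Gamma(1+n/\beta)}{n!\;n^{1+n(1/\beta-1)}}\,\lambda^n .
\]
For $\beta=1/2$, we have $\E S=2$, $\E S^2=24$ and $\lambda_c=e/4$. Also
\[
x^2\chi'(x)=\sqrt x/2-\log(\lambda x),
\]
which decreases on $(0,16)$ and increases afterwards. For $\lambda\ge\lambda_c$, the function $\chi$ thus rises, falls, and then rises to zero from below. Its unique maximizer $x_*$ is the root of $\chi'$ below $16$, and
\[
1+x_*^2h'(x_*)=1-\sqrt{x_*}/4>0.
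\]
Theorem~\ref{t:asym}(b) therefore applies at every $\lambda\ge\lambda_c$. At $\lambda=e/4$, we get $x_*=4$ and $\kappa=\sqrt2$. At $\lambda=\sqrt e$, we get $x_*=1$, $\theta=\sqrt e-1/2$ and $\kappa=2/\sqrt3$.

\end{document}
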